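# Self-Normalized Concentration in Hilbert Spaces: A Short Proof of the Bernstein-Like Dimension-Free Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Metelli, Drago, and Mussi (2025), a *Bernstein-like dimension-free* self-normalized inequality for martingales in a Hilbert space. We prove it with a single supermartingale, using only a rank-one update and a quadratic bound on the exponential. The proof needs no Freedman's inequality, stitching, union bound, or mixture. Under the same assumptions, it gives a smaller radius for every value of the parameters: the $\log\log t$ term disappears, and the log-determinant is no longer multiplied by $\log(1/\delta)$. We also give a short derivation of the resulting regret bound for *generalized kernelized bandits*.

**Keywords:** self-normalized concentration, supermartingales, generalized kernelized bandits

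## 1 Introduction

Optimistic algorithms for *linear bandits* build their confidence sets from *self-normalized* inequalities, which measure a vector-valued martingale in the geometry of its own covariance (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Two extensions of the linear model ask more of this tool. In *generalized linear bandits*, the noise variance changes with the decision, so the inequality should be *Bernstein-like* (Faury et al., 2020). In *kernelized bandits*, the features may be infinite-dimensional, so it should be *dimension-free*.

Metelli et al. (2025) combined the two models into *generalized kernelized bandits* (GKBs). Their central result is an inequality with both properties. Much of its proof is spent adapting to a random accumulated variance. In this work, we show that this variance can be cancelled round by round, after which a short computation suffices.

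**Outline and Contributions.** After the preliminaries of Section 2, the paper proceeds as follows:

- In Section 3, we review the existing arguments and state a stronger inequality (Theorem 1). It implies that of Metelli et al. (2025), constants included (Corollary 2). The complete proof is in Appendix A.1.
- In Section 4, we apply Theorem 1 to their algorithm `GKB-UCB`. The proofs, in Appendix A.2, are also self-contained.

## 2 Preliminaries

**Notation.** Let $\mathcal H$ be a real Hilbert space with identity operator $I$. For $f,g\in\mathcal H$, the operator $fg^\top$ maps $h$ to $\langle g,h\rangle f$. For a positive operator $A$, we write $\|f\|_A^2=\langle f,Af\rangle$. Given a filtration $(\mathcal F_t)_{t\ge0}$, we abbreviate $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

**Setting.** We work under the hypotheses of Metelli et al. (2025).

**Assumption 1 (Bounded Features and Noise).** *For every $t\ge1$, $\psi_t\in\mathcal H$ is $\mathcal F_{t-1}$-measurable, $\epsilon_t\in\mathbb R$ is $\mathcal F_t$-measurable, and almost surely:*
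$$\|\psi_t\|\le K,\qquad |\epsilon_t|\le R,\qquad \mathbb E_{t-1}[\epsilon_t]=0,\qquad \mathbb E_{t-1}[\epsilon_t^2]=\sigma_t^2 .$$

**Weighted Covariance Operator.** For $\lambda>0$ and $t\ge1$, let:
$$S_t=\sum_{s=1}^{t-1}\epsilon_s\psi_s,\qquad \widetilde V_t=\lambda I+\sum_{s=1}^{t-1}\sigma_s^2\psi_s\psi_s^\top,$$
$$Z_t=\|S_t\|_{\widetilde V_t^{-1}},\qquad D_t=\log\det(\lambda^{-1}\widetilde V_t),\qquad b=\frac{RK}{\sqrt\lambda}.$$
Thus $Z_1=D_1=0$, and both $S_t$ and $\widetilde V_{t+1}$ are $\mathcal F_{t-1}$-measurable. The operator $\lambda^{-1}\widetilde V_t$ fixes every vector orthogonal to $\psi_1,\dots,\psi_{t-1}$. Hence its Fredholm determinant is its ordinary determinant on any finite-dimensional subspace containing these vectors.

**Ville's Inequality.** A non-negative supermartingale $(N_t)_{t\ge1}$ satisfies $\Pr(\exists t:N_t\ge1)\le\mathbb E[N_1]$ (Ville, 1939). Indeed, if $\tau$ is the first time at which $N_t\ge1$, then $\Pr(\tau\le n)\le\mathbb E[N_{\tau\wedge n}]\le\mathbb E[N_1]$ for every $n$.

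## 3 Self-Normalized Concentration: Challenges and a New Proof

In this section, we recall the statement to be proved and the known approaches (Section 3.1). We then present our inequality and the idea behind it (Section 3.2).

### 3.1 Limitations of Existing Arguments

Metelli et al. (2025, Section 5.2) show that, under Assumption 1, with probability at least $1-\delta$:
$$\forall t\ge1:\qquad Z_t\le\big(\sqrt{73D_t}+\sqrt3\big)\sqrt{L_t}+3bL_t, \tag{1}$$
where, with the convention $\log 0=-\infty$:
$$L_t=\log\frac{\pi^2(\rho_t+1)^2}{3\delta},\qquad \rho_t=\max\Big\{0,\Big\lceil\log\big(8b^2(t-1)^3\log(1+b^2)\big)\Big\rceil\Big\}.$$

**Arguments Based on Freedman's Inequality.** The original proof of (1) follows Dani et al. (2008) and Zhou et al. (2021). It splits the increment of $Z_t^2$ into a term linear in the noise and a quadratic one. Each sum is controlled by a data-driven Freedman's inequality, which is first obtained by stitching over a grid of variance levels. The proof then needs a priori bounds on the grid index, a union bound, the solution of a quadratic inequality for the radius, and an induction. Bae and Lee (2025) take a similar route in $\mathbb R^d$, with $\log t$ in place of $\log\log t$.

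**Arguments Based on One Supermartingale.** Martinez-Taboada et al. (2026) build a supermartingale from the hyperbolic-cosine inequality of Pinelis (1994). They normalize by the unweighted covariance operator, and their supermartingale has a free parameter that must still be tuned to the variance, mixed, or stitched.

The closest work to ours is that of Janz (2026), who constructs a supermartingale from $Z_t$, $D_t$, and the Bennett function. His argument combines an infinitesimal expansion, a scalar inequality for that function, and convexity along an interpolation of covariances. In our notation, his Corollary 3.3 gives the radius:
$$\sqrt{D_t+2\log(1/\delta)}+\frac b3\log(1/\delta)+\frac b6D_t .$$
This result has sharper constants in the Gaussian regime and covers general bounded increments. However, because of the last term, the radius can exceed that in (1). For orthonormal features and constant variance, it is of order $t$, against $\sqrt{t\log\log t}$.

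| Work | Main tools | Order of the radius in $D_t$ | Explicit dependence on $t$ | Radius at most that in (1) |
|---|---|---|---|---|
| Bae and Lee (2025) | Freedman | $\sqrt{D_t}$ | $\log t$ | no |
| Metelli et al. (2025) | Freedman, stitching | $\sqrt{D_t}$ | $\log\log t$ | yes |
| Janz (2026) | Bennett potential, interpolation, Ville | $\sqrt{D_t}+bD_t$ | none | no |
| **This work** | $e^x\le1+x+\frac34x^2$, Ville | $\sqrt{D_t}$ | none | yes |

*Table 1: Dimension-free Bernstein-like bounds on $Z_t$.*

### 3.2 A Bernstein-Like Dimension-Free Inequality Without Stitching

**Theorem 1 (Self-Normalized Concentration).** *Let $\delta\in(0,1)$ and $\ell=\max\{1,\log(1/\delta)\}$. Under Assumption 1, with probability at least $1-\delta$:*
$$\forall t\ge1:\qquad \|S_t\|^2_{\widetilde V_t^{-1}}\le 5\log\det(\lambda^{-1}\widetilde V_t)+\max\Big\{3\ell,\ \frac{9R^2K^2}{\lambda}\ell^2\Big\}.$$

**Corollary 2 (The Inequality of Metelli et al., 2025).** *Under Assumption 1, for every $\delta\in(0,1)$, Equation (1) holds with probability at least $1-\delta$.*

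The proof rests on two observations. First, the increment of $Z_t^2$ contains a linear term $2\epsilon_tu$, with $u$ predictable, whose variance is $4\sigma_t^2u^2$. In the same round, the growth of the normalizing operator lowers the squared norm by at least $\sigma_t^2u^2$. The original proof discards this decrease. We use it to cancel the variance, so nothing is left to stitch over.

Second, the range of the linear term grows with $Z_t$. We therefore divide $Z_t^2$ by the claimed radius $\beta_t$ and study:
$$M_t=\exp\Big(\eta\Big(\frac{Z_t^2}{\beta_t}-\beta_t\Big)\Big)$$
for a constant $\eta>0$. This process starts at $e^{-\ell}$, reaches $1$ exactly when $Z_t$ reaches $\beta_t$, and is a supermartingale until then.

**Related Inequalities and Techniques.** The recursion for $Z_t^2$, restricted to the event that the bound has not failed, comes from Dani et al. (2008). Janz (2026) already balances the second-order term against the growth of the normalization inside a single supermartingale. The quadratic bound on the exponential is a standard route to Freedman-type inequalities (e.g., Beygelzimer et al., 2011), and the weights $1/\beta_t$ telescope like the self-confident learning rates of Auer et al. (2002). Our contribution is the potential $M_t$. Its exponent is linear in $Z_t^2$, which makes the verification elementary, and its weights avoid the term $bD_t$. Other dimension-free bounds are due to Akhavan et al. (2025), in terms of the unweighted log-determinant, and to Chugg and Ramdas (2025), in $\mathbb R^d$.

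## 4 `GKB-UCB`: Regret Analysis

In this section, we apply Theorem 1 to GKBs. We first validate the confidence set (Lemma 3) and then bound the regret (Theorem 4).

**Setting.** Let $\mathcal H$ be a reproducing kernel Hilbert space on $\mathcal X$ with feature map $\phi$, so that $f(\mathbf x)=\langle f,\phi(\mathbf x)\rangle$. Assume $\|\phi(\mathbf x)\|\le K$, and let $f^*\in\mathcal H$ be unknown with $\|f^*\|\le B$.

Playing $\mathbf x_t$ yields a reward $y_t$ with density $\exp\big((yf^*(\mathbf x_t)-m(f^*(\mathbf x_t)))/\mathfrak g\big)$ with respect to a base measure, where $\mathfrak g>0$. Writing $\mu=m'$, the reward has mean $\mu(f^*(\mathbf x_t))$ and variance $\mathfrak g\,\dot\mu(f^*(\mathbf x_t))$. We assume that $|y_t-\mu(f^*(\mathbf x_t))|\le R$, and that $0<\dot\mu\le R_{\dot\mu}$ and $|\ddot\mu|\le R_s\dot\mu$ on $[-BK,BK]$. For a maximizer $\mathbf x^*$ of $f^*$, define:
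$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(\mu(f^*(\mathbf x^*))-\mu(f^*(\mathbf x_t))\big),\qquad \kappa_*=\frac1{\dot\mu(f^*(\mathbf x^*))},\qquad \kappa_{\mathcal X}=\sup_{\mathbf x\in\mathcal X}\frac1{\dot\mu(f^*(\mathbf x))}.$$

**Algorithm.** The regularized negative log-likelihood $\mathcal L_t$ has gradient and Hessian:
$$\nabla\mathcal L_t(f)=\lambda f+\sum_{s<t}\frac{\mu(f(\mathbf x_s))-y_s}{\mathfrak g}\phi(\mathbf x_s),\qquad \widetilde V_t(f)=\lambda I+\sum_{s<t}\frac{\dot\mu(f(\mathbf x_s))}{\mathfrak g}\phi(\mathbf x_s)\phi(\mathbf x_s)^\top .$$
Let $\widetilde\Gamma_t(f)=\frac12\log\det(\lambda^{-1}\widetilde V_t(f))$, and let $\widetilde\gamma_t(f)$ be its supremum over decision sequences. In round $t$, `GKB-UCB` picks a pair $(\widetilde f_t,\mathbf x_t)$ maximizing $f(\mathbf x)$ over $\mathcal C_t\times\mathcal X$, where:
$$\mathcal C_t=\Big\{f:\|f\|\le B,\ \ \|\nabla\mathcal L_t(f)\|_{\widetilde V_t^{-1}(f)}\le B_t(f)\Big\},$$
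$$B_t(f)=\sqrt\lambda B+\sqrt{10\,\widetilde\Gamma_t(f)+\max\Big\{3\ell,\ \frac{9R^2K^2\ell^2}{\mathfrak g^2\lambda}\Big\}}.$$

Besides the new radius, two details differ from Metelli et al. (2025). We include the constraint $\|f\|\le B$, which their analysis uses implicitly. Also, they write the reward variance as $\dot\mu/\mathfrak g$, so the factors of $\mathfrak g$ in their radius are placed differently. The two conventions agree when $\mathfrak g=1$, as for Bernoulli rewards.

**Lemma 3 (Good Event).** *With probability at least $1-\delta$, we have $f^*\in\mathcal C_t$ for all $t\ge1$.*

**Theorem 4 (Regret Bound).** *Let $\bar B_T$ be the supremum of $B_t(f)$ over $t\le T$, $\|f\|\le B$, and decision sequences. Set:*
$$Q_T=(1+2R_sBK)^2\,\bar B_T^2\,\max\{\mathfrak g,\lambda^{-1}R_{\dot\mu}K^2\}\,\widetilde\gamma_{T+1}(f^*).$$
*On the event of Lemma 3:*
$$\mathrm{Reg}(T)\le4\sqrt{Q_T\,T/\kappa_*}+16R_sR_{\dot\mu}\kappa_{\mathcal X}Q_T .$$

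**Discussion.** One round adds at most $\widetilde\gamma_2$ to the information gain, so $\widetilde\gamma_{T+1}\le2\widetilde\gamma_T$ for $T\ge2$. Theorem 4 thus gives the permanent and transient terms of Metelli et al. (2025, Section 6) with constants $4\sqrt2$ and $32$, against their $8$ and $32$. The proof applies unchanged to any larger radius. It follows their scheme, which goes back to Abeille et al. (2021), but a per-round estimate replaces their quadratic inequality in the regret.

## 5 Conclusions

We have obtained the Bernstein-like dimension-free inequality from a single one-step estimate, with a smaller radius, and derived the regret bound for GKBs from it. We chose the constants to keep the proof short. A natural question is whether the sharp Gaussian term of Janz (2026) can be attained with a range term that does not involve the log-determinant.

## Appendix A. Proofs

### A.1 Proofs of Section 3

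**Proof of Theorem 1.** Define:
$$a=\max\{\sqrt{3\ell},\,3b\ell\},\qquad \eta=\frac\ell a,\qquad \beta_t=\sqrt{a^2+5D_t},\qquad M_t=\exp\Big(\eta\Big(\frac{Z_t^2}{\beta_t}-\beta_t\Big)\Big).$$
We claim that:
$$\mathbb E_{t-1}[M_{t+1}]\le M_t\qquad\text{on the event }\{Z_t\le\beta_t\}=\{M_t\le1\}. \tag{2}$$
Given (2), the process $\min\{M_t,1\}$ is a supermartingale for $(\mathcal F_{t-1})_{t\ge1}$, since outside that event it is already at its maximum. Ville's inequality then yields the theorem:
$$\Pr(\exists t:Z_t\ge\beta_t)\le M_1=e^{-\eta a}=e^{-\ell}\le\delta .$$

To prove (2), fix $t$ and drop the index from $\epsilon_t,\sigma_t,\psi_t$. The following quantities are $\mathcal F_{t-1}$-measurable:
$$h=\widetilde V_{t+1}^{-1}S_t,\qquad u=\langle h,\psi\rangle,\qquad w=\|\psi\|^2_{\widetilde V_{t+1}^{-1}},\qquad \theta=\frac{\eta}{\beta_{t+1}}.$$

**Analysis of the Rank-One Update.** Since $\widetilde V_th=S_t-\sigma^2u\psi$, we have:
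$$0\le\|S_t-\widetilde V_th\|^2_{\widetilde V_t^{-1}}=Z_t^2-2\langle S_t,h\rangle+\langle h,\widetilde V_th\rangle=Z_t^2-\langle S_t,h\rangle-\sigma^2u^2 .$$
Let $\xi=2\epsilon u+\epsilon^2w$. Expanding $S_{t+1}=S_t+\epsilon\psi$ gives:
$$Z_{t+1}^2=\langle S_t,h\rangle+\xi\le Z_t^2-\sigma^2u^2+\xi. \tag{3}$$
Moreover, $e^{D_t-D_{t+1}}=\det(I-\sigma^2\widetilde V_{t+1}^{-1}\psi\psi^\top)=1-\sigma^2w\le e^{-\sigma^2w}$. Hence:
$$0\le5\sigma^2w\le\beta_{t+1}^2-\beta_t^2\le2\beta_{t+1}(\beta_{t+1}-\beta_t). \tag{4}$$

**Analysis of the Noise Term.** Suppose that $Z_t\le\beta_t$. From $\widetilde V_{t+1}\succeq\widetilde V_t\succeq\lambda I$, we get $\epsilon^2w\le b^2$ and, by the Cauchy–Schwarz inequality, $|\epsilon u|\le|\epsilon|\sqrt w\,Z_t\le b\beta_t$. Since $b\le a\le\beta_t\le\beta_{t+1}$, it follows that $|\xi|\le3b\beta_{t+1}$. The choice of $a$ now gives:
$$|\theta\xi|\le\frac{3b\ell}{a}\le1,\qquad \theta\le\frac{\ell}{a^2}\le\frac13. \tag{5}$$
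For $|x|\le1$, the exponential series gives $e^x\le1+x+(e-2)x^2\le1+x+\frac34x^2$. Also, the identity $(\xi-\epsilon^2w)^2=4\epsilon^2u^2$ gives $\xi^2\le4\epsilon^2u^2+2\xi\epsilon^2w$. Therefore, by (5):
$$e^{\theta\xi}\le1+\theta\xi+3\theta^2\epsilon^2u^2+\tfrac32\theta^2\xi\epsilon^2w\le1+\theta\xi+\theta\epsilon^2u^2+\tfrac32\theta\epsilon^2w .$$
Since $\mathbb E_{t-1}[\xi]=\sigma^2w$ and $\log(1+x)\le x$, we obtain:
$$\log\mathbb E_{t-1}[e^{\theta\xi}]\le\theta\sigma^2u^2+\tfrac52\theta\sigma^2w. \tag{6}$$

**Combining the Bounds.** In (3) and (6), the terms in $\sigma^2u^2$ cancel. Using then $\theta\le\eta/\beta_t$ and (4):
$$\begin{aligned}
\log\mathbb E_{t-1}[M_{t+1}]&\le\theta Z_t^2+\tfrac52\theta\sigma^2w-\eta\beta_{t+1}\\
&\le\eta\frac{Z_t^2}{\beta_t}+\eta(\beta_{t+1}-\beta_t)-\eta\beta_{t+1}=\log M_t .
\end{aligned}$$
This is (2). ∎

**Proof of Corollary 2.** Since $\rho_t\ge0$ and $\pi^2/3>e$, we have $L_t\ge1+\log(1/\delta)\ge\ell\ge1$. On the event of Theorem 1, for all $t\ge1$:
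$$Z_t\le\sqrt{5D_t}+\sqrt{3\ell}+3b\ell\le\big(\sqrt{73D_t}+\sqrt3\big)\sqrt{L_t}+3bL_t .\qquad∎$$

### A.2 Proofs of Section 4

**Proof of Lemma 3.** Apply Theorem 1 with $\psi_s=\phi(\mathbf x_s)$ and $\epsilon_s=(y_s-\mu(f^*(\mathbf x_s)))/\mathfrak g$. This noise is bounded by $R/\mathfrak g$ and has variance $\dot\mu(f^*(\mathbf x_s))/\mathfrak g$, so $\widetilde V_t=\widetilde V_t(f^*)$ and $D_t=2\widetilde\Gamma_t(f^*)$. The claim follows from $\nabla\mathcal L_t(f^*)=\lambda f^*-S_t$ and $\|\lambda f^*\|_{\widetilde V_t^{-1}}\le\sqrt\lambda B$. ∎

**Proof of Theorem 4.** Let $c=1+2R_sBK$, $\dot\mu_t=\dot\mu(f^*(\mathbf x_t))$, and $d_t=f^*(\mathbf x^*)-f^*(\mathbf x_t)\ge0$. For $p,q\in[-BK,BK]$, let $\alpha(p,q)$ be the slope of the chord of $\mu$ between $p$ and $q$, with $\alpha(p,p)=\dot\mu(p)$. It equals $\dot\mu(z)$ for some $z$ between $p$ and $q$. Integrating $|\ddot\mu|\le R_s\dot\mu$ from $p$ to $z$ gives:
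$$|\dot\mu(p)-\alpha(p,q)|\le R_s|\mu(p)-\mu(q)|=R_s\,\alpha(p,q)\,|p-q|, \tag{7}$$
and the same bound holds with $\dot\mu(q)$ in place of $\dot\mu(p)$.

**Analysis of the Gaps.** Let:
$$G=\lambda I+\mathfrak g^{-1}\sum_{s<t}\alpha\big(\widetilde f_t(\mathbf x_s),f^*(\mathbf x_s)\big)\,\phi(\mathbf x_s)\phi(\mathbf x_s)^\top .$$
Then $G(\widetilde f_t-f^*)=\nabla\mathcal L_t(\widetilde f_t)-\nabla\mathcal L_t(f^*)$. By (7), $cG\succeq\widetilde V_t(f)$ for both $f=\widetilde f_t$ and $f=f^*$. As both functions lie in $\mathcal C_t$:
$$\|\widetilde f_t-f^*\|_{\widetilde V_t(f^*)}\le\sqrt c\,\|\nabla\mathcal L_t(\widetilde f_t)-\nabla\mathcal L_t(f^*)\|_{G^{-1}}\le2c\bar B_T .$$
By optimism, $d_t\le\langle\widetilde f_t-f^*,\phi(\mathbf x_t)\rangle\le2c\bar B_T\|\phi(\mathbf x_t)\|_{\widetilde V_t^{-1}(f^*)}$.

Set $v_t=\mathfrak g^{-1}\dot\mu_t\|\phi(\mathbf x_t)\|^2_{\widetilde V_t^{-1}(f^*)}$, which is at most $R_{\dot\mu}K^2/(\mathfrak g\lambda)$. The rank-one determinant formula gives $\log(1+v_t)=2\widetilde\Gamma_{t+1}(f^*)-2\widetilde\Gamma_t(f^*)$. Using $v\le(1+v)\log(1+v)$ and telescoping:
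$$\sum_{t=1}^T\dot\mu_td_t^2\le4c^2\bar B_T^2\,\mathfrak g\sum_{t=1}^Tv_t\le8c^2\bar B_T^2\Big(\mathfrak g+\frac{R_{\dot\mu}K^2}{\lambda}\Big)\widetilde\gamma_{T+1}(f^*)\le16Q_T. \tag{8}$$

**Summing the Regret.** The regret in round $t$ is $\alpha_td_t$, where $\alpha_t=\alpha(f^*(\mathbf x^*),f^*(\mathbf x_t))\le R_{\dot\mu}$. Applying (7) at both endpoints:
$$\alpha_t\le\min\{\dot\mu_t,1/\kappa_*\}+R_sR_{\dot\mu}d_t\le\sqrt{\dot\mu_t/\kappa_*}+R_sR_{\dot\mu}\kappa_{\mathcal X}\dot\mu_td_t .$$
Multiplying by $d_t$, summing over $t$, and using the Cauchy–Schwarz inequality together with (8) gives the claim. ∎

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

M. Abeille, L. Faury, and C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*, 2021.

A. Akhavan, A. Shidani, A. Ayoub, and D. Janz. Bernstein-type dimension-free concentration for self-normalised martingales. arXiv:2507.20982, 2025.

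P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences*, 64(1), 2002.

S. Bae and D. Lee. Neural logistic bandits. arXiv:2505.02069, 2025.

A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandit algorithms with supervised learning guarantees. *AISTATS*, 2011.

B. Chugg and A. Ramdas. A variational approach to dimension-free self-normalized concentration. arXiv:2508.06483, 2025.

V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.

D. Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.

D. Martinez-Taboada, T. González, and A. Ramdas. Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity. *ALT*, 2026.

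A. M. Metelli, S. Drago, and M. Mussi. Generalized kernelized bandits: A novel self-normalized Bernstein-like dimension-free inequality and regret bounds. arXiv:2508.01681, 2025.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability*, 22(4), 1994.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

D. Zhou, Q. Gu, and C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.
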